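# POLYNOMIAL-TIME LEARNING AND VARIABLE SELECTION FOR PROBIT AND HARD DECISION FORESTS WITH WELL-CONDITIONED OBLIQUE SPLITS UNDER GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft decision trees have been proposed as a way to separate confounders from heterogeneous factors among many covariates. Fitting them is a nonconvex problem. We prove that the regression function can nevertheless be learned in polynomial time for a large class of forests. The $d$ covariates are Gaussian with known covariance, the regression function is a sum of oblique trees with probit or hard gates, and its parameters and the noise level are bounded by $B$. The linear indices at the different nodes have variance inflation factors at most $\kappa^2$, so there are at most $d$ splits. Then $L_2$ error $\varepsilon$ is attained in time polynomial in $d$, $\kappa$, $B$ and $1/\varepsilon$. Nothing further is assumed about depth, shape, the number of trees, leaf probabilities or gaps between leaf values. Suppose also that the forest uses $k$ of $p$ covariates, each with derivative norm at least $\gamma$, and that the covariance is well conditioned. Then these covariates are selected exactly, in polynomial time, from $\mathrm{poly}(k,\kappa,B,1/\gamma)\log p$ observations. When the propensity score and the outcome regressions are such forests, this identifies the confounders, instruments and heterogeneous factors under unconfoundedness and overlap.

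## 1 Introduction and Motivation

An observational study with many covariates has to decide what each covariate does. Some affect both the treatment and the outcome, some affect only one of them, and most may affect neither. Wang [2019] describes this with the framework

$$Y_D=m_h(D,H)+m_c(D,C)+U,\qquad P(D=1\mid X)=e(C,V),\tag{1}$$

where the heterogeneous factors $H$, confounders $C$ and instruments $V$ are unknown parts of one vector $X$. He proposes to fit the unknown functions by soft decision trees and to select variables through the norms of their partial derivatives.

His analysis concerns a global optimizer of a nonconvex criterion, with the dimension fixed. The proposal is useful for high-dimensional data only if two further questions have positive answers. Can a large soft tree be fitted efficiently? Can its variables be found efficiently from a sample much smaller than the number of covariates?

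The difficulty is that the directions of the splits, their thresholds and their arrangement are all unknown. Without some restriction the problem contains the learning of noisy parities, which is believed to be intractable.

We answer both questions for Gaussian covariates and probit or hard gates, under one structural restriction: the linear indices at the nodes are not nearly collinear. The method has three steps.

- **1** Find the second-order differential equations, with affine coefficients, that the regression function satisfies. This is linear algebra on moments of order at most ten, and it reveals the influential splits.
- **2** Test which pairs of splits interact, and on which side of one split another acts. This produces a short list of paths.
- **3** Regress the outcome on the probabilities of these paths.

The running time is polynomial in the dimension, the conditioning, the parameter bound and the inverse accuracy, with an absolute exponent. Selection additionally needs a minimum derivative norm, and its sample size is logarithmic in the number of candidate covariates.

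## 2 Related Work

Soft trees go back to the hierarchical mixtures of experts of Jordan and Jacobs [1994]. Cattaneo et al. [2024] obtain rates for oblique trees, assuming that each split can be approximately optimized. Derivative penalties for selection were studied by Rosasco et al. [2013]. Comminges and Dalalyan [2012] give sample-size conditions for nonparametric selection, with a procedure that searches over subsets. For axis-aligned trees on Boolean inputs, the classical algorithm of Ehrenfeucht and Haussler [1989] takes quasi-polynomial time.

A hard oblique forest with $m$ splits is a function of $m$ halfspaces. Under the Gaussian law, polynomial regression learns Boolean functions of this kind in time $d^{\mathrm{poly}(m/\varepsilon)}$ [Klivans et al., 2008]. Other methods find the relevant subspace and search inside it, at a cost exponential in a power of $m$ [Vempala, 2010; Diakonikolas et al., 2025; Tikhonov and Vasilyan, 2026]. These methods allow arbitrary directions, and several allow adversarial noise. Ours requires well-conditioned directions and is polynomial in $m$. Tensor methods give polynomial guarantees for nondegenerate one-hidden-layer networks [Janzamin et al., 2015], which correspond to trees of depth one. Makkuva et al. [2019] treat mixtures of experts with one level.

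Several of our tools have earlier sources. Estimating average derivatives through the score is due to Stoker [1986]. Kayal [2012] recovers a hidden basis from the Lie algebra of a polynomial. Batenkov [2009] and Lasserre and Putinar [2015] turn differential identities into linear equations for moments, and arXiv:2612.08812 does so for truncated distributions, using a low-degree polynomial that vanishes on the boundary. Vempala [2010] exploits the loss of variance of a Gaussian restricted to a convex set. Our extraction step adapts simultaneous diagonalization [Leurgans et al., 1993], and our output has the form of an alternating decision tree [Freund and Mason, 1999].

The main contribution is Result 3, a learning guarantee for forests of any depth that needs no genericity or signal-strength condition. It rests on two further facts: an influential split cannot hide from average derivatives of order two, and pairwise tests suffice to assemble the forest even when some splits are undetectable. We use none of the results of Wang [2019].

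Section 3 sets up the model. Section 4 treats regression, and Section 5 treats selection and treatment effects. The proofs are in the appendices.

## 3 Soft Decision Forests

### 3.1 The Model

A *split* $a$ has a direction $w_a$, a threshold $t_a$ and a softness $s_a\ge0$. Its gate is

$$g_a(x)=\Phi\!\left(\frac{w_a\cdot x-t_a}{s_a}\right),$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. For $s_a=0$ the gate is hard: $g_a(x)=1\{w_a\cdot x>t_a\}$. A leaf outputs a constant. A node with split $a$ outputs $g_a$ times the output of its $+$ child, plus $1-g_a$ times that of its $-$ child. A *forest* $f$ is a sum of such trees, with $m$ internal nodes in all, each carrying its own split. Fix $\kappa,B\ge1$.

**Assumption 1.** $X$ is centered Gaussian and $\mathrm{Var}(w_a\cdot X)=1$. Each index $w_a\cdot X$ has residual variance at least $\kappa^{-2}$ after linear regression on the other $m-1$ indices. All thresholds, softnesses and leaf values are at most $B$ in absolute value.

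**Assumption 2.** We observe independent copies of $(X,Y)$, with $E[Y^2\mid X]\le B^2$ and $\|E[Y\mid X]-f\|\le\delta$.

Here $\|\cdot\|$ is the $L_2$ norm for functions. The value $\delta=0$ is the correctly specified model.

### 3.2 Latent Signs and Influence

Until Section 5 we whiten the covariates, so $X\sim N(0,I_d)$ and $|w_a|=1$. Put $N=2d\kappa B$. We write $x\lesssim y$ if $x\le N^Ky$ for an absolute constant $K$, and $O^*(y)$ for a term of norm $\lesssim y$.

Add an orthonormal basis of the orthogonal complement of the $w_a$, as *idle* splits that $f$ ignores, with $t_a=s_a=0$. There are now $d$ splits. Let $(u_a)$ be the dual basis of $(w_a)$, so that $|u_a|\le\kappa$, and let $\partial_a=u_a\cdot\nabla$. Derivatives are distributional, and their expectations are defined by integration by parts.

With independent standard normal $\xi_a$, set

$$Z_a=w_a\cdot X-t_a+s_a\xi_a,\qquad \sigma_a=\operatorname{sign}Z_a.$$

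Then $f(X)=E[F(\sigma)\mid X]$, where $F$ is the ordinary decision forest on these signs. A *literal* $(a,\pm)$ is the event $\sigma_a=\pm$, and $R$ denotes a conjunction of literals. Let $\Delta_aF$ be the value of $F$ at $\sigma_a=+$ minus its value at $\sigma_a=-$. For a set $T$ of splits, let $\Delta_T$ and $\partial_T$ be the products over $T$, and put

$$\langle J\rangle_T=p_T(0)\,E[J\mid Z_T=0],$$

where $p_T$ is the density of $Z_T$. For $R$ involving no split of $T$, define

$$I_T(R)=\langle 1_R|\Delta_TF|\rangle_T,\qquad M_T(R)=\langle 1_R\Delta_TF\rangle_T .$$

We omit $R$ when it is empty. We call $I_a$ the *influence* of split $a$. It satisfies $E|\partial_af|\le I_a$. The signed quantity $M_T=E[\partial_Tf]$ is an average derivative.

The outcomes enter our algorithms only through quantities $E[f\varphi]$. A median of means on $O(B^2\delta^{-2}\log(1/\alpha))$ fresh observations estimates one of them within $2\delta\|\varphi\|$, with probability $1-\alpha$. If $\delta=0$, any positive tolerance can be used in its place. Running time counts real arithmetic, Gaussian draws, evaluations of $\Phi$ and standard matrix operations.

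## 4 Nonlinear Regression via Soft Decision Forest

### 4.1 Influential Splits Are Visible

Influence involves an absolute value and cannot be estimated directly. Average derivatives can be estimated, but they may cancel. In a forest they cannot all cancel.

**Result 1.** *Suppose Assumption 1 holds. Let $T$ contain one or two splits, and let $\lambda$ be empty or a literal on a split outside $T$. Let $r$ be the largest $|M_{T'}(\lambda)|$, where $T'$ is $T$ or $T$ together with one more split, other than that of $\lambda$. Then*

$$I_T(\lambda)\lesssim r^{1/4}.$$

The reason is a dimension count. A tree with $j$ splits has $j+1$ leaves, so the map from centered leaf values to linear moments is square. Convexity of the leaves bounds its adjoint from below, and therefore the map itself.

### 4.2 The Forest as a Solution of Differential Equations

A probit or hard gate, as a function of $z=w_a\cdot x-t_a$, satisfies $s_a^2g''+zg'=0$. Since $f$ is affine in each gate,

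$$L_af=0,\qquad L_a=\zeta_a\partial_a,\qquad \zeta_a=w_a\cdot x-t_a+s_a^2\partial_a.\tag{2}$$

This holds whatever the shape of the forest. Each $L_a$ belongs to the linear family

$$L_\theta=(Ax+v)\cdot\nabla+\operatorname{tr}(Q\nabla^2),\qquad \theta=(A,v,Q),\quad Q=Q^\top.\tag{3}$$

We show that if $L_\theta f$ has small Hermite coefficients up to degree eight, every influential direction is nearly an eigenvector of $A^\top$. This leads to an algorithm.

**Result 2.** *There are an absolute constant $K$ and an algorithm with the following property. Let $\delta_0,\alpha\in(0,1/2)$, and suppose Assumptions 1 and 2 hold with $\delta=(\delta_0/N)^K$. In time $(N/\delta_0)^{O(1)}\log(1/\alpha)$, with probability at least $1-\alpha$, the algorithm returns triples $(\hat w_a,\hat t_a,\hat s_a)$ indexed by a set $\mathcal S$ of distinct, possibly idle, splits. After exchanging the labels $+$ and $-$ at some splits:*

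- *$|\hat w_a-w_a|\le\delta_0$ for every $a\in\mathcal S$;*
- *every split with $I_a\ge\delta_0$ belongs to $\mathcal S$, and its threshold and softness are also estimated within $\delta_0$.*

### 4.3 From the Splits to the Forest

The true arrangement need not be recoverable. For example, a root split has almost no influence if its two subtrees nearly agree along its hyperplane. We build a different arrangement that represents almost the same function.

For a large absolute constant $K_1$, put

$$h=(\varepsilon/N)^{K_1},\qquad \eta=h^{32},\qquad \rho=\eta^{9},\qquad \delta_0=\rho^{9}.$$

Run the algorithm of Result 2. Appendix 3 constructs estimates, accurate to $\rho$, of the $M_{T'}(\lambda)$ needed below. Let $\Xi_T(\lambda)$ be the estimated version of the maximum $r$ in Result 1, restricted to $T'\subseteq\mathcal S$. We use three tests.

- A split $b\in\mathcal S$ is *active* if $\Xi_b>\eta$.
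- Active splits $b,c$ are *linked* if $\Xi_{\{b,c\}}>\rho$.
- An active split $b$ *avoids* a literal $\lambda$ on another active split if $\Xi_b(\lambda)\le\rho$.

The procedure $\mathrm{Grow}(R,\mathcal G)$ starts from the empty conjunction and the set $\mathcal A$ of all active splits.

- **1** Record $R$. Stop if $\mathcal G$ is empty.
- **2** If the links do not connect $\mathcal G$, call $\mathrm{Grow}(R,\mathcal G')$ for each connected component $\mathcal G'$.
- **3** Otherwise choose any $a\in\mathcal G$ such that every other member avoids $(a,+)$ or $(a,-)$. Let $\mathcal G_+$ contain the other members that avoid $(a,-)$, and $\mathcal G_-$ the remaining ones. Call $\mathrm{Grow}(R_\pm,\mathcal G_\pm)$, where $R_\pm=R\wedge(a,\pm)$.

For each recorded $R$, form the product of the corresponding factors $\hat g_a$ or $1-\hat g_a$. Fit a linear combination of these products by least squares, with coefficients bounded by $\eta^{-3}$.

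**Result 3.** *There is an absolute constant $K$ with the following property. Let $\varepsilon,\alpha\in(0,1/2)$ and $X\sim N(0,I_d)$. Suppose Assumptions 1 and 2 hold with $\delta=(\varepsilon/N)^K$. Given $d,\kappa,B,\varepsilon,\alpha$, the algorithm uses*

$$(d\kappa B/\varepsilon)^{O(1)}\log(1/\alpha)$$

*observations and operations. With probability at least $1-\alpha$, it returns a linear combination $\hat f$ of at most $2m+1$ products of gates such that $\|\hat f-f\|\le\varepsilon$.*

Some dependence on $\kappa$ is to be expected. The parity of the signs of $j$ coordinates is a hard tree with $2^j-1$ splits and repeated directions. Tilt each direction by $\beta$ toward its own new coordinate. Assumption 1 then holds with $\kappa=O(1/\beta)$, and the function changes with probability $O(j\beta)$. Take $j=\lfloor\log_2 d\rfloor$ and $\beta=2^{-d}$. An algorithm polynomial in $\log\kappa$ would then learn noisy $j$-bit parities in polynomial time, whereas known algorithms need time $d^{\Omega(j)}$ [Valiant, 2015].

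## 5 Variable Selection via Soft Decision Forest

### 5.1 Selection Among Many Covariates

Now let $X\sim N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ is known and has eigenvalues in $[1/B,B]$. Call $f$ a *regular forest on $J$* if Assumption 1 holds, all directions are supported in a set $J$ with $|J|\le k$, and

$$E\left|\frac{\partial f}{\partial x_j}\right|\ge\gamma\qquad\text{for every }j\in J.\tag{4}$$

Here $\gamma\in(0,1)$. With hard gates, (4) refers to total variation weighted by the density of $X$. If all $s_a\ge1/B$, the derivatives are polynomially bounded. Condition (4) is then equivalent, up to a polynomial change in $\gamma$, to a lower bound on the $L_2$ derivative norm used by Wang [2019].

**Result 4.** *Put $N_1=2k\kappa B/(\gamma\varepsilon)$, with $\varepsilon,\alpha\in(0,1/2)$. Suppose $f$ is a regular forest on $J$ and Assumption 2 holds with $\delta=N_1^{-K}$, for a sufficiently large absolute $K$. Given these parameters and*

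$$n=N_1^{O(1)}\log(p/\alpha)$$

*observations, an algorithm with running time polynomial in $n$ and $p$ returns $\hat J$ and $\hat f$. With probability at least $1-\alpha$, we have $\hat J=J$ and $\|\hat f-f\|\le\varepsilon$.*

The selection rule is simple. It keeps a covariate when some average derivative of order at most four involving that covariate exceeds a threshold.

### 5.2 Identifying Heterogeneous Factors and Confounders

Let $D$ be a binary treatment and $Y=Y_D$. Assume that $(Y_0,Y_1)$ is independent of $D$ given $X$, that $E[Y_i^2\mid X]\le B^2$, and that the propensity score satisfies $1/B\le e(X)\le1-1/B$. Write $\mu_i=E[Y_i\mid X]$ and $\tau=\mu_1-\mu_0$.

**Result 5.** *Suppose $X$ is as in Section 5.1 and $e$ is a regular forest on $J_e$. Each of the following holds with probability at least $1-\alpha$, with sample size and running time of the form in Result 4.*

- **1** *If $\mu_0,\mu_1$ are regular forests on $J_0,J_1$, we recover exactly*
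$$C=J_e\cap(J_0\cup J_1),\qquad V=J_e\setminus C,\qquad H=(J_0\cup J_1)\setminus C,$$
*and we estimate $e,\mu_0,\mu_1$ within $\varepsilon$ in $L_2$.*
- **2** *If $\tau$ is a regular forest on $J_\tau$, we recover $J_\tau$ exactly and estimate $\tau$ within $\varepsilon$ in $L_2$. No further assumption on $\mu_0$ is needed.*

Part 1 covers (1) when $m_h(i,\cdot)+m_c(i,\cdot)$ is a regular forest for each $i$. Different functions may share splits. With correlated covariates, $C$ alone need not be a valid adjustment set [Guo et al., 2022], so our estimator weights by the full propensity score.

## 6 Conclusions

Under Gaussian covariates, forests of probit or hard splits with well-conditioned directions can be learned in polynomial time, at any depth and with no condition on signal strength. Under a minimum derivative norm, their variables can be selected from a sample logarithmic in the number of covariates.

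The results have limits. The exponents are large, and we make no claim of practical speed. The number of splits cannot exceed the number of relevant covariates. We do not prove asymptotic normality. Finally, the logistic gate used by Wang [2019] is not covered, because it satisfies no equation of the form (2). Whether Result 3 holds for logistic gates is left open.

## Appendix 1: Proof for Result 1

We use two published inequalities.

- **Brascamp and Lieb [1976].** If a density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succ0$, then $\operatorname{Var}\varphi\le E[\nabla\varphi^\top(\nabla^2U)^{-1}\nabla\varphi]$.
- **Bobkov [1999].** A log-concave variable $Z$ has density at $0$ at least $c\min\{P(Z>0),P(Z<0)\}/\mathrm{sd}(Z)$, with $c>0$ absolute.

The vector $Z$ has law $N(-t,\Gamma)$, where $\Gamma_{ab}=w_a\cdot w_b+s_a^21\{a=b\}$. Let $\pi$ be its density. We have $\|\Gamma\|\lesssim1$ and $(\Gamma^{-1})_{aa}\le|u_a|^2\le\kappa^2$. Also $|F|\lesssim1$, and $\langle1\rangle_T\lesssim1$ for $|T|\le3$.

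The score is $S=\Gamma^{-1}(Z+t)=-\nabla\log\pi(Z)$. Its coordinate $S_c$ is centered normal, has variance at most $\kappa^2$, and is independent of $(Z_b)_{b\ne c}$. Let $c\notin T$, and let $J$ be a function of the signs outside $T\cup\{c\}$. Integrating $S_c\pi$ over a half-line gives

$$\langle J\rangle_{T\cup\{c\}}=\pm\langle J\,S_c\,1_{(c,\pm)}\rangle_T.\tag{5}$$

If $J$ may also depend on $\sigma_c$, it follows that

$$\langle JS_c\rangle_T=\langle\Delta_cJ\rangle_{T\cup\{c\}}.\tag{6}$$

**Lemma 1.** *Let $|T|\le2$, and let $\nu$ be the law of $Z$ given $Z_T=0$ and a conjunction $R$ on splits outside $T$. Let $Q$ be a single tree on the signs, with leaves bounded by $B$ and distinct splits outside $T$ and $R$. Put $r=\max_c|E_\nu[S_cQ]|$, over the splits of $Q$. Then $\mathrm{sd}_\nu(Q)\lesssim r^{1/4}$.*

*Proof.* On the slice $Z_T=0$, write $Z_c=\ell_c\cdot G-t_c'$ and $S_c=\ell_c^*\cdot G$ for $c\notin T$, with $G$ standard Gaussian. Then $\ell_b\cdot\ell_c^*=1\{b=c\}$ and $|\ell_c|,|\ell_c^*|\lesssim1$. The event $R$ is convex. It is invariant along $\ell_c^*$ for every split $c$ of $Q$.

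*Pruning.* Fix $\eta\in(0,1)$. While some node has $\nu$-mass below $\eta$, delete its subtree and replace its parent by its sibling. The resulting tree $Q'$ has all masses at least $\eta$, and $\nu(Q\ne Q')\le d\eta$.

Suppose $Q'$ has $j\ge1$ splits, and let $\mathcal U$ be the span of their vectors $\ell^*_c$. Under $\nu$, the projection of $G$ on $\mathcal U$ is standard Gaussian. Consider

$$\Lambda u=E_\nu[u\cdot G\mid\text{leaf of }Q'],\qquad u\in\mathcal U.$$

This maps $\mathcal U$ into the centered functions of the leaf. Both spaces have dimension $j$. We claim that

$$\|\Lambda u\|^2\gtrsim\eta^{5/4}\qquad\text{for }|u|=1.\tag{7}$$

*Loss of variance on the leaves.* We have $\|\Lambda u\|^2=1-E_\nu\operatorname{Var}(u\cdot G\mid\text{leaf})$. Every leaf is convex, so each conditional variance is at most one. Since $u=\sum_c(\ell_c\cdot u)\ell_c^*$, some split $a$ of $Q'$ has $|\ell_a\cdot u|\gtrsim1$.

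Put $o=\ell_a^*/|\ell_a^*|$, and decompose $G=G_\perp+\xi o$ and $u=v+\beta o$ orthogonally. Then $Z_a=(\xi-y)/|\ell_a^*|$, where $y$ is an affine function of $G_\perp$. Its gradient $q$ satisfies

$$1+|q|^2=|\ell_a^*|^2|\ell_a|^2,\qquad \beta-v\cdot q=|\ell_a^*|\,(\ell_a\cdot u).$$

A leaf on the $+$ side of $a$ has the form $\{G_\perp\in\mathcal K,\ \xi>y\}$, with $\mathcal K$ convex. Let $\chi=\phi/(1-\Phi)$ and $\omega(y)=\chi'(y)=\chi(y)(\chi(y)-y)\in(0,1)$. Given $G_\perp$ and the leaf, $\xi$ has mean $\chi(y)$ and variance $1-\omega(y)$. Given the leaf, the negative log-density of $G_\perp$ has Hessian $I+\omega qq^\top$. The Brascamp–Lieb inequality gives

$$\begin{aligned}
\operatorname{Var}(u\cdot G\mid\text{leaf})
&\le E\big[\beta^2(1-\omega)+(v+\beta\omega q)^\top(I+\omega qq^\top)^{-1}(v+\beta\omega q)\mid\text{leaf}\big]\\
&=1-(\beta-v\cdot q)^2\,E\Big[\frac{\omega}{1+\omega|q|^2}\,\Big|\,\text{leaf}\Big]\\
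&\le1-\frac{(\ell_a\cdot u)^2}{|\ell_a|^2}\,E[\omega\mid\text{leaf}].
\end{aligned}$$

Let $R_a$ be the event of reaching node $a$ in $Q'$. Sum over the leaves on its $+$ side. The Mills-ratio bound $\chi(y)-y\ge c/(1+|y|)\ge c'\phi(y)^{1/4}$ and Jensen's inequality give

$$\|\Lambda u\|^2\gtrsim E_\nu\big[1_{R_a}\phi(y)(\chi(y)-y)\big]\gtrsim\big(E_\nu[1_{R_a}\phi(y)]\big)^{5/4}.$$

Now $|\ell_a^*|E_\nu[1_{R_a}\phi(y)]$ is $\nu(R_a)$ times the density of $Z_a$ at $0$ given $R_a$. That conditional law is log-concave, with variance at most $|\ell_a|^2$. Both children of $a$ have mass at least $\eta$. Bobkov's inequality therefore gives $E_\nu[1_{R_a}\phi(y)]\gtrsim\eta$, which proves (7).

*Passing to the adjoint.* A square map and its adjoint have the same singular values. The adjoint sends $Q'-E_\nu Q'$ to the projection of $E_\nu[GQ']$ on $\mathcal U$. Hence

$$\mathrm{sd}_\nu(Q')\lesssim\eta^{-5/8}\max_c|E_\nu[S_cQ']|\lesssim\eta^{-5/8}(r+\eta^{7/8}).$$

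The last step is Hölder's inequality, with $S_c$ in $L_8$. The bound is trivial if $j=0$. Thus $\mathrm{sd}_\nu(Q)\lesssim\eta^{-5/8}r+\eta^{1/4}$. Take $\eta=r$ if $0<r<1$, and let $\eta\downarrow0$ if $r=0$. The case $r\ge1$ is immediate. ∎

*Proof of Result 1.* The function $1_\lambda\Delta_TF$ vanishes unless $T$ lies on one path of one tree. If it does not vanish, let $b$ be the lowest member of $T$. Then

$$1_\lambda\Delta_TF=\pm1_R\,(Q_+-Q_-).$$

Here $R$ consists of $\lambda$ and the literals on the path to $b$ outside $T$. The trees $Q_\pm$ are the two subtrees of $b$, with $\lambda$ substituted. Their splits are disjoint from each other and from $T$ and $R$.

Let $\nu$ be as in Lemma 1, and put $\mathfrak m=\langle1_R\rangle_T\lesssim1$. Then $\mathfrak m|E_\nu(Q_+-Q_-)|\le r$. For a split $c$ of $Q_+$, equation (6) gives $E_\nu[S_cQ_-]=0$ and

$$\mathfrak m\,|E_\nu[S_cQ_+]|=|M_{T\cup\{c\}}(\lambda)|\le r.$$

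The same holds with the subtrees exchanged. By Lemma 1, and since $r\lesssim1$,

$$I_T(\lambda)\le r+\mathfrak m\,(\mathrm{sd}_\nu Q_++\mathrm{sd}_\nu Q_-)\lesssim r+\mathfrak m^{3/4}r^{1/4}\lesssim r^{1/4}.\qquad∎$$

## Appendix 2: Proof for Result 2

Let $\mathcal M\theta$ be the vector of coefficients of $L_\theta f$ on the orthonormal Hermite polynomials of degree at most eight. Each entry of the matrix $\mathcal M$ is $E[f\varphi]$ for a known polynomial $\varphi$ of degree at most ten and norm $\lesssim1$. So we can compute $\widehat{\mathcal M}$ with $\|\widehat{\mathcal M}-\mathcal M\|_{\rm op}\le\delta_1$, for a known $\delta_1\lesssim\delta$.

**Step 1: Low-degree equations constrain $\theta$.** Put $A_{ab}=w_a^\top Au_b$. Expanding in the basis of splits gives

$$L_\theta=\sum_{a,b}A_{ab}\zeta_b\partial_a+\sum_a\beta_a\partial_a+\sum_{a\le b}\beta_{ab}\partial_a\partial_b,$$

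where $\beta_a=w_a\cdot v+\sum_bA_{ab}t_b$ and $\beta_{aa}=w_a^\top Qw_a-A_{aa}s_a^2$.

The $\zeta$'s commute with each other, as do the $\partial$'s, and $[\partial_a,\zeta_b]=1\{a=b\}$. Hence $[L_c,\zeta_b]=1\{b=c\}\zeta_b$ and $[L_c,\partial_a]=-1\{a=c\}\partial_a$. By (2), a monomial applied to $f$ is therefore an eigenvector of each $L_c$. The eigenvalue is the number of factors $\zeta_c$ minus the number of factors $\partial_c$.

With $L_+=\sum_cL_c$ and $b\ne a$, we obtain

$$\begin{aligned}
\partial_b(L_b+1)L_bL_a\,L_\theta f&=-2A_{ab}\,\partial_af,\\
\zeta_a(L_a-1)(L_a+1)L_a\,L_\theta f&=6\beta_{aa}\,\partial_af,\\
L_aL_+(L_++2)\,L_\theta f&=\beta_a\,\partial_af.
\end{aligned}\tag{8}$$

In the first line only the term $\zeta_b\partial_af$ survives, and $\partial_b\zeta_b\partial_af=\partial_af$. In the second only $\partial_a^2f$ survives, and $\zeta_a\partial_a^2f=-\partial_af$. In the third, $L_+(L_++2)$ retains only the terms $\partial_bf$, and $L_a$ then selects $b=a$.

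Take expectations in (8), either directly or after one more derivative $\partial_c$. At most eight factors $\zeta$ or $\partial$ act on $L_\theta f$. Integration by parts turns them into a polynomial of degree at most eight and norm $\lesssim1$, so each left side is $O^*(|\mathcal M\theta|)$. By Result 1, one of $E[\partial_af]$ and the $E[\partial_c\partial_af]$ has size $\gtrsim I_a^4$.

Call $a$ *strong* if $I_a\ge\delta_0$. Since $A^\top w_a=\sum_bA_{ab}w_b$, every strong $a$ satisfies

$$|A^\top w_a-A_{aa}w_a|+|w_a\cdot v+A_{aa}t_a|+|w_a^\top Qw_a-A_{aa}s_a^2|\lesssim\delta_0^{-4}|\mathcal M\theta|.\tag{9}$$

**Step 2: A random approximate solution.** Let $\theta$ be centered Gaussian with covariance $(I+\widehat{\mathcal M}^\top\widehat{\mathcal M}/\delta_1^2)^{-1}$. Then $E|\theta|^2\lesssim1$ and $E|\mathcal M\theta|^2\lesssim\delta_1^2$.

The operator $L_a$ corresponds to $\theta_a=(u_aw_a^\top,-t_au_a,s_a^2u_au_a^\top)$, and $\mathcal M\theta_a=0$. The inverse covariance form at $\theta_a$ is thus at most $2|\theta_a|^2\lesssim1$. By Cauchy–Schwarz, every linear functional $l$ satisfies

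$$E\,l(\theta)^2\gtrsim l(\theta_a)^2.\tag{10}$$

On symmetric matrices, define the computable quadratic form

$$\mathcal Q(P)=E\|A^\top P-PA\|_F^2.$$

It satisfies $\mathcal Q(P)\lesssim\|P\|_F^2$. By (9), there is a known $\delta_2\lesssim\delta_1\delta_0^{-4}$ such that $\mathcal Q(w_aw_a^\top)\le\delta_2^2$ for all strong $a$.

Write $P=\sum_{a,b}P_{ab}w_aw_b^\top$, where $P_{ab}=u_a^\top Pu_b$. At $\theta=\theta_a$ we have $u_a^\top(A^\top P-PA)u_b=P_{ab}$ for $b\ne a$. So (10) gives

$$|P_{ab}|\lesssim\mathcal Q(P)^{1/2}\qquad(a\ne b).\tag{11}$$

In particular, a unit vector $w$ with $\mathcal Q(ww^\top)\lesssim\delta_2^2$ is within $O^*(\delta_2)$ of some $\pm w_a$. Indeed, its largest coefficient $u_a\cdot w$ has size at least $1/d$, and (11) bounds the others.

**Step 3: Finding the directions.** Draw independent symmetric matrices $P_1,P_2$ with density proportional to

$$\exp\big\{-\tfrac12\big(\|P\|_F^2+\mathcal Q(P)/\delta_2^2\big)\big\}.$$

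Put $p_{ib}=(P_i)_{bb}$. For strong $a$, the coefficient $p_{ia}$ is Gaussian with variance at least $1/2$, given all the other coefficients. By Markov's inequality, (11) and Gaussian anti-concentration, the following hold together with probability at least $1/2$:

- $\|P_i\|_F\lesssim1$ and $P_i=\sum_bp_{ib}w_bw_b^\top+O^*(\delta_2)$;
- $|p_{2a}|\gtrsim1$ for all strong $a$;
- $|p_{1a}p_{2b}-p_{2a}p_{1b}|\gtrsim|p_{2b}|$ for all strong $a$ and all $b\ne a$.

For strong $a$, the ratio $r_a=p_{1a}/p_{2a}$ then satisfies $|r_a|\lesssim1$ and $|p_{1b}-r_ap_{2b}|\gtrsim|p_{2b}|$ for $b\ne a$.

Take a grid of mesh $\delta_2$ covering the possible values of $r_a$. For each grid point $r$, solve the generalized eigenvalue problem

$$\max_u|P_2u|\quad\text{subject to}\quad|u|^2+|(P_1-rP_2)u|^2/\delta_2^2\le1,$$

and form the candidate $\hat w=P_2u/|P_2u|$ whenever $P_2u\ne0$.

Suppose $|r-r_a|\le\delta_2$. A multiple of $u_a$ of length $\gtrsim1$ is feasible, so the maximum is $\gtrsim1$. Every feasible $u$ has $(p_{1b}-r_ap_{2b})(w_b\cdot u)=O^*(\delta_2)$, and therefore $p_{2b}(w_b\cdot u)=O^*(\delta_2)$ for $b\ne a$. Thus $\hat w=\pm w_a+O^*(\delta_2)$, and $\mathcal Q(\hat w\hat w^\top)\lesssim\delta_2^2$.

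Repeat the draw $O(\log(1/\alpha))$ times, and keep the candidates that meet this last bound. By Step 2, every kept candidate is close to some $\pm w_a$. Distinct directions are at least $1/\kappa$ apart up to sign, so duplicates can be removed.

**Step 4: Thresholds and softness.** For a kept $\hat w$, put $\hat A=\hat w^\top A\hat w$. With expectations over $\theta$, set

$$\hat t=-\frac{E[\hat A\,(\hat w\cdot v)]}{E\hat A^2},\qquad \hat s^2=\left(\frac{E[\hat A\,\hat w^\top Q\hat w]}{E\hat A^2}\right)_+,$$

with the value zero if the denominator vanishes. For a strong split, (9) gives $\hat A=A_{aa}+O^*(\delta_2)$ in mean square, and (10) gives $EA_{aa}^2\gtrsim1$. By (9) again, $\hat t$ and $\hat s^2$ have errors $O^*(\delta_2)$. Choosing $K$ large completes the proof. ∎

## Appendix 3: Proof for Result 3

We work on the event that Result 2 and all estimates of expectations succeed. Powers of $N$ are absorbed by taking $K_1$ large.

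**Step 1: Estimating the statistics.** Let $f_\lambda=E[1_\lambda F\mid X]$, with $f_\lambda=f$ for empty $\lambda$. Then $M_T(\lambda)=E[\partial_Tf_\lambda]$.

Let $c$ differ from the split of $\lambda$, and let $q$ be smooth with $|q(x)|\lesssim(1+|x|)^3$. Given $Z_c=0$, the vector $X$ is Gaussian with mean of norm at most $B$ and covariance at most $I$. Cauchy–Schwarz gives

$$|E[q\,\partial_cf_\lambda]|=|\langle q(X)1_\lambda\Delta_cF\rangle_c|\lesssim I_c^{1/2}.\tag{12}$$

Integrating the other derivatives by parts, we get

$$|M_T(\lambda)|\lesssim I_c^{1/2}\qquad(c\in T,\ |T|\le3).\tag{13}$$

Let $(v_b)_{b\in\mathcal S}$ be the dual basis of $(w_b)_{b\in\mathcal S}$ inside their span. Then $|v_b|\le\kappa$ and

$$v_b\cdot\nabla=\partial_b+\sum_{c\notin\mathcal S}(w_c\cdot v_b)\,\partial_c.\tag{14}$$

Define $\nabla_b^*\varphi=(v_b\cdot x)\varphi-v_b\cdot\nabla\varphi$ and $q_T=\prod_{b\in T}\nabla_b^*1$. Splits outside $\mathcal S$ have influence below $\delta_0$. For $T\subseteq\mathcal S$ with $|T|\le3$, and $\lambda$ empty or on a split in $\mathcal S\setminus T$, equations (12) and (14) therefore give

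$$E[q_Tf_\lambda]=M_T(\lambda)+O^*(\delta_0^{1/2}).$$

This handles empty $\lambda$. For $\lambda=(a,+)$, put $\Psi=\Phi(1-\Phi)/\phi$ and

$$\psi_a=s_a\Psi\big((w_a\cdot x-t_a)/s_a\big),$$

with $\psi_a=0$ for a hard gate. Since $f$ is affine in $g_a$, we have $f_\lambda=g_af+\psi_a\partial_af$. Using (12) and (14) once more,

$$E\big[f\,\{g_aq_T+\nabla_a^*(\psi_aq_T)\}\big]=M_T(\lambda)+O^*(\delta_0^{1/2}).\tag{15}$$

The other literal follows from $f_{(a,-)}=f-f_{(a,+)}$.

We use these test functions with estimated parameters. The estimated dual vectors have error $O^*(\delta_0)$. The function $\Psi$ is even, and $\Psi(y)=\Phi(y)\int_0^\infty e^{-yx-x^2/2}dx$. Hence $|\Psi^{(j)}(y)|\le K(1+|y|)^{-j-1}$ for $j\le2$.

As functions of $(z,s)$, the three quantities $\Phi(z/s)$, $s\Psi(z/s)$ and $\Psi'(z/s)$ are therefore $O^*(1)$, with partial derivatives $O(1+1/|z|)$. The event $|w_a\cdot X-t_a|\le2\delta_0^{1/2}$ has probability $O(\delta_0^{1/2})$. So parameter errors of size $\delta_0$ change each of the three by $O^*(\delta_0^{1/8})$ in $L_4$. The test function in (15) changes by $O^*(\delta_0^{1/8})$ in $L_2$.

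All estimates are thus accurate to $\rho$, provided the split of $\lambda$ has influence at least $\delta_0$. The test of activity uses no literal. By (13), active splits have $I_a\gtrsim\eta^2$, so the proviso holds in all later tests.

Finally, (13) gives $|M_{T'}(\lambda)|\le\rho$ when $T'\not\subseteq\mathcal S$. Result 1 now yields

$$\begin{aligned}
&c\text{ not active}&&\Longrightarrow\quad I_c\lesssim\eta^{1/4},\\
&b,c\text{ active and not linked}&&\Longrightarrow\quad I_{\{b,c\}}\lesssim\rho^{1/4},\\
&b\text{ avoids }\lambda&&\Longrightarrow\quad I_b(\lambda)\lesssim\rho^{1/4}.
\end{aligned}\tag{16}$$

Conversely, $\Xi_T(\lambda)\le\rho$ whenever $1_\lambda\Delta_TF$ vanishes identically.

**Step 2: The recursion is well defined.** By the last observation, linked splits lie on a common path of the true forest. Let $\mathcal G$ be connected, and let $a\in\mathcal G$ have minimal depth. A member of $\mathcal G$ linked to $a$, or to a descendant of $a$, lies on a common path with $a$. By minimality it is $a$ or a descendant of $a$.

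Hence all other members are descendants of $a$. Each avoids the literal on the side of $a$ opposite to its own. So the choice in instruction 3 of Grow exists. The rest of the proof applies to any admissible choice.

Each active split is chosen once, and idle splits are not active. There are at most $2m+1$ recorded conjunctions and $O(d)$ calls. By induction, every call $(R,\mathcal G)$ has two properties.

- Each $b\in\mathcal G$ avoids the negation of every literal of $R$.
- If $b\in\mathcal G$ and $c$ is in neither $\mathcal G$ nor $R$, then $c$ is inactive, or is not linked to $b$, or avoids a literal of $R$.

To use the second property, bound $|\Delta_b\Delta_cF|$ by the sum of the values of $|\Delta_cF|$ at $\sigma_b=\pm$. Equation (5) and Cauchy–Schwarz give

$$I_{\{b,c\}}(R)\le\langle1_R|\Delta_cF|\,|S_b|\rangle_c\lesssim I_c(R)^{1/2}.$$

With (16), this shows that

$$I_{\{b,c\}}(R)\lesssim\eta^{1/8}=h^4\qquad(b\in\mathcal G,\ c\text{ in neither }\mathcal G\text{ nor }R).\tag{17}$$

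When $a$ is chosen, the first property gives $I_a(R)\ge I_a-O^*(\rho^{1/4})\gtrsim\eta^2$. By (5), $I_a(R)\lesssim\langle1_R\rangle_a\le\kappa P(R_\pm)^{1/2}$. So every recorded conjunction satisfies

$$P(R)\gtrsim\eta^4.\tag{18}$$

**Step 3: Smoothing in the latent space.** In Steps 3 to 5, functions and derivatives are in the variable $z$, and integrals are against $\pi$. Put

$$\Omega=\{z:\max_a|S_a(z)|<h^{-1/2}\},\qquad O_R=\Omega\cap\{\pm z_a>h\text{ for all }(a,\pm)\in R\},$$

and $O^\circ=\Omega\cap\{\min_a|z_a|>h\}$. Each $O_R$ is a convex polyhedron. Gaussian tails give $\pi(\Omega^c)\le h^{200}$. Expanding $\log\pi$ gives

$$\pi(z)\le3\,\pi(z+y)\qquad(z\in\Omega,\ |y|_1\le6dh).\tag{19}$$

Let $J\ge0$ be a function of the signs. Translate $\Omega\cap\{|z_a|\le h\}$ away from $z_a=0$ by $h,2h,\dots,6dh$. These translates are disjoint up to null sets, and they preserve the signs. By (19), that slab contributes at most $EJ/(2d)$ to $EJ$. Summing over $a$ gives

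$$EJ\le2\int_{O^\circ}J\,\pi+2h^{200}\max J.\tag{20}$$

In particular, (18) gives $\pi(O_R)\gtrsim\eta^4$ for every recorded $R$.

Define $\tilde F(z)=E\,F(\operatorname{sign}(z+h\xi'))$. The coordinates of $\xi'$ are independent, with a smooth density supported in $[-1,1]$ and bounded by one. Then $\tilde F=F$ on $O^\circ$. On $O_R$, derivatives of $\tilde F$ in the splits of $R$ vanish.

Let $T$ contain one or two splits outside $R$. The derivative $\partial_T\tilde F$ is the convolution of the kernel with $\Delta_TF$ placed on $\{z_T=0\}$. So $|\partial_T\tilde F|\lesssim h^{-2}$. By (19), $\int_{O_R}|\partial_T\tilde F|\pi\le3I_T(R)$. Hence

$$\int_{O_R}(\partial_T\tilde F)^2\pi\lesssim h^{-2}I_T(R).\tag{21}$$

**Step 4: Each call has an approximate potential.** We need the following standard consequence of the Bochner identity; see Helffer [2002]. Write $|\operatorname{curl}\mathbf v|^2=\sum_{i<j}(\partial_iv_j-\partial_jv_i)^2$.

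**Lemma 2.** *Let $O$ be a nonempty open convex polyhedron, and let $\mathbf v$ be a smooth vector field on $\mathbb R^d$, bounded together with its first derivatives. Then*

$$\inf_{G\text{ smooth}}\int_O|\mathbf v-\nabla G|^2\pi\le\|\Gamma\|\int_O|\operatorname{curl}\mathbf v|^2\pi.$$

*Proof.* First take all of $\mathbb R^d$, with a smooth weight $e^{-U}$ satisfying $\nabla^2U\succeq I/\|\Gamma\|$. Let $\mathbf w$ be the component of $\mathbf v$ orthogonal, in $L_2(e^{-U})$, to the gradients of compactly supported smooth functions. Then $\mathbf v-\mathbf w$ is a gradient $\nabla G$, and $\operatorname{div}_U\mathbf w:=\operatorname{div}\mathbf w-\nabla U\cdot\mathbf w=0$. Elliptic regularity makes $G$ smooth.

For compactly supported smooth fields $\mathbf y$, integration by parts gives

$$\int\big(|\operatorname{curl}\mathbf y|^2+(\operatorname{div}_U\mathbf y)^2\big)e^{-U}=\int\big(\|\nabla\mathbf y\|_F^2+\mathbf y^\top\nabla^2U\,\mathbf y\big)e^{-U}.$$

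Apply this to $\mathbf w$ times cutoffs that increase to one, with gradients tending uniformly to zero. We get $\int|\mathbf w|^2e^{-U}\le\|\Gamma\|\int|\operatorname{curl}\mathbf v|^2e^{-U}$.

Now take $U=-\log\pi+j\vartheta$, where $\vartheta$ is smooth, convex, zero on the closure of $O$ and positive elsewhere. Restrict the left integral to $O$. As $j\to\infty$, dominated convergence on the right proves the lemma. ∎

For a call $(R,\mathcal G)$, let $\mathbf v_{\mathcal G}$ have coordinates $\partial_b\tilde F$ for $b\in\mathcal G$, and zero otherwise. The nonzero entries of its curl are, up to sign, $\partial_b\partial_c\tilde F$ with $b\in\mathcal G$ and $c\notin\mathcal G$. By (17), (21) and Lemma 2, there is a smooth $G_{R,\mathcal G}$ with

$$\|\nabla G_{R,\mathcal G}-\mathbf v_{\mathcal G}\|_{L_2(O_R,\pi)}\lesssim h.\tag{22}$$

Center it on $O_R$, and take it to be zero when $\mathcal G$ is empty. The Brascamp–Lieb inequality is a Poincaré inequality on $O_R$ with constant $\|\Gamma\|\lesssim1$. With (21), it gives $\|G_{R,\mathcal G}\|_{L_2(O_R,\pi)}\lesssim h^{-1}$.

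**Step 5: Adding the errors.** We compare gradients and apply the same Poincaré inequality in three cases. Each error below is measured in $L_2(\pi)$ on the stated set.

At the start, $\nabla\tilde F-\mathbf v_{\mathcal A}$ involves only inactive splits. By (16), (21) and (22),

$$\tilde F=c_\emptyset+G_{\emptyset,\mathcal A}+O^*(h)\quad\text{on }\Omega,\qquad|c_\emptyset|\lesssim1.$$

At a division into components, the fields add exactly. So

$$G_{R,\mathcal G}=\sum_{\mathcal G'}G_{R,\mathcal G'}+O^*(h)\quad\text{on }O_R.$$

At a chosen split $a$, the field $\mathbf v_{\mathcal G}-\mathbf v_{\mathcal G_\pm}$ involves only $a$ and $\mathcal G_\mp$. Its $a$-coordinate vanishes on $O_{R_\pm}$. The members of $\mathcal G_\mp$ avoid $(a,\pm)$, so (16) and (21) bound the other coordinates. Therefore

$$G_{R,\mathcal G}=c_{R_\pm}+G_{R_\pm,\mathcal G_\pm}+O^*(h)\quad\text{on }O_{R_\pm}.$$

Here $c_{R_\pm}$ is the mean of $G_{R,\mathcal G}$ on $O_{R_\pm}$. Its size is $\lesssim h^{-1}\eta^{-2}$, and hence at most $\eta^{-3}$.

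On $O^\circ$ we have $1_{O_R}=1_R$ and $\tilde F=F$. Substitute the three relations down the recursion. There are $O(d)$ of them, and their errors add. With $F^*=\sum_Rc_R1_R$, this gives

$$\int_{O^\circ}(F-F^*)^2\pi\lesssim h^2.$$

Also $(F-F^*)^2\lesssim\eta^{-6}=h^{-192}$ everywhere. By (20), $E(F-F^*)^2\lesssim h^2$.

**Step 6: The final regression.** Conditioning on $X$ gives

$$\Big\|f-\sum_Rc_R\,P(R\mid X)\Big\|\lesssim h.$$

Each $P(R\mid X)$ is a product of gates of active splits. By Step 1, using estimated gates changes the sum by $O^*(\eta^{-3}\delta_0^{1/8})\lesssim h$. So the constrained class in Section 4.3 contains a function within $\varepsilon/2$ of $f$.

Estimate the inner products of the features with $f$, and simulate their Gram matrix, to accuracy $\varepsilon^2\eta^6/(1000d^2)$. Minimize the resulting quadratic, after projecting the Gram matrix onto the positive semidefinite cone. The quadratic is uniformly within $\varepsilon^2/4$ of the true squared error, up to an additive constant. Its minimizer over the box, computed to accuracy $\varepsilon^2/4$, therefore has error at most $\varepsilon$.

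Every tolerance is a fixed power of $\varepsilon/N$, and polynomially many expectations are estimated. A union bound completes the proof. ∎

## Appendix 4: Proof for Results 4 and 5

*Result 4.* Here $\lesssim$ hides powers of $2k\kappa B$. For each list of at most four coordinates, integration by parts gives

$$E\left[\frac{\partial^rf}{\partial x_{j_1}\cdots\partial x_{j_r}}\right]=E[f\,\varphi_{j_1\dots j_r}(X)].\tag{23}$$

The polynomial $\varphi_{j_1\dots j_r}$ is known, since $\Sigma$ is known. Its squared norm is the permanent of an $r\times r$ matrix of entries of $\Sigma^{-1}$, so it is at most $24B^4$. The quantity (23) vanishes if any listed coordinate lies outside $J$.

Fix $j\in J$ and whiten $X_J$. In the new coordinates, $\partial/\partial x_j=v\cdot\nabla=\sum_a(w_a\cdot v)\partial_a$, with $|v|\lesssim1$. Condition (4) gives $\gamma\le\sum_a|w_a\cdot v|I_a$. Both factors in each term are $\lesssim1$, so some $a$ has $|w_a\cdot v|\gtrsim\gamma$ and $I_a\gtrsim\gamma$.

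The eigenvalue rule of Appendix 2 gives

$$L_a(v\cdot\nabla f)=-(w_a\cdot v)\,\partial_af.$$

Take expectations, directly or after one more derivative, and use Result 1. Some polynomial of degree at most three and norm $\lesssim1$ then has inner product $\gtrsim\gamma^5$ with $v\cdot\nabla f$.

Expand that polynomial in Hermite polynomials and return to the coordinates $X_J$. The inner product becomes a combination of $O(k^3)$ quantities (23), all involving $j$, with coefficients $\lesssim1$. One of them has size at least $\gamma_*=\gamma^5(2k\kappa B)^{-K'}$, with $K'$ absolute.

Estimate all $O(p^4)$ quantities (23) within $\gamma_*/3$. This takes $N_1^{O(1)}\log(p/\alpha)$ observations, and the same sample can serve for all of them. Keep the coordinates that appear in an estimate of size above $\gamma_*/2$. This gives $\hat J=J$.

Assumption 2 remains true after conditioning on $X_J$. Whiten $X_J$ and apply Result 3 to a fresh sample. ∎

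*Result 5.* On a first sample, apply Result 4 to $(X,D)$. This gives $J_e$ and an estimate $\hat e$ with any prescribed inverse-polynomial accuracy. Truncate $\hat e$ to $[1/B,1-1/B]$. On a second sample, form

$$Y_1^*=\frac{DY}{\hat e(X)},\qquad Y_0^*=\frac{(1-D)Y}{1-\hat e(X)}.$$

Condition on the first sample. Unconfoundedness gives $E[Y_1^*\mid X]=\mu_1e/\hat e$, and similarly for $Y_0^*$. Since $|\mu_i|\le B$,

$$\|E[Y_i^*\mid X]-\mu_i\|\le B^2\|\hat e-e\|,\qquad E[(Y_i^*)^2\mid X]\le B^4.$$

Choose the accuracy of $\hat e$ so that Assumption 2 holds with the tolerance of Result 4, with $2B^2$ in place of $B$. Applying Result 4 to $Y_0^*$ and $Y_1^*$ proves part 1. Applying it to $Y_1^*-Y_0^*$ proves part 2. ∎
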